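# Learning the Smallest Group-Fair Prediction Sets from Many Small Groups: Universal Optimality and a Sharp Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrating within each protected group gives fair coverage, but small groups carry little information. Sharing a threshold across a cluster weakens the guarantee unless the cluster is homogeneous. We study how much pooling can achieve when coverage must hold in every group, in finite samples, for all distributions. There are $M$ groups with $n$ labeled individuals each, the labeling odds are known, and efficiency is the expected normalized set size when the groups are drawn from an unknown population.

We prove three results. (1) As $M\to\infty$ with $n$ fixed, one fair procedure attains the smallest size available to any fair procedure that knows the population, with no assumption on that population. The analogous statement for marginal coverage is false. (2) If the outcome models lie in a class of finite metric entropy and vary independently of the covariate laws, soft clustering approaches the best size under exact coverage at an explicit fourth-root rate. No true clusters are needed. (3) With uniform discrete covariates, $d$ covariate–outcome cells, and outcome probabilities at most $B$ times uniform, the number of groups necessary and sufficient for excess size $\varepsilon$ is of order $dB^n/\varepsilon^4$. This holds for $n\ge2$, small $\varepsilon$ and $d\gtrsim n^2/\varepsilon^2$, when $B>1$ divides the number of outcome levels. The lower bound applies even to procedures with only marginal coverage.

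## 1. Introduction

Individualized predictions are often needed for many small groups at once, such as demographic strata, clinics or trial sites. A fair prediction set must cover the outcome with probability at least $1-\alpha$ in each of them. Group-wise conformal inference achieves this (Vovk, 2012), but a handful of labels says little about which outcomes a group is likely to produce.

Gao, Gilbert & Han (2025) address this difficulty with surrogate outcomes and with clusters of groups that share a threshold, following Ding et al. (2023). Their coverage bound loses the Kolmogorov–Smirnov distance between the groups in a cluster. That distance is unknown, and it need not be small. Their work raises three questions. How small can fair sets be made by any form of pooling? Can this size be reached when the groups do not form clusters? How many groups and clusters does it take?

Our answers start from an asymmetry. Evaluating the coverage of a rule that uses $n$ labels requires $n+1$ labels from one group. Evaluating its size requires only the $n$ labels and one target individual's covariates and surrogates. If fairness is imposed for all distributions, coverage never has to be estimated. The remaining objective is observed once in every group, so it can be learned however small the groups are.

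**Our contributions** Under the sampling scheme of Section 3.1, we establish the following.

1. *Universal optimality.* A single fair procedure asymptotically matches the best fair procedure for every population of groups (Theorem 4.2). No procedure does this for marginal coverage (Proposition 4.3).
2. *Clustering without clusters.* Under Assumptions 4.5 and 4.6, a soft-clustered conformal score has exact coverage and excess size of order $(\Lambda D/M)^{1/4}$, plus a discretization error (Theorem 4.7). Here $D$ is the complexity of one group's outcome model. The quantity $\Lambda$ is an effective number of clusters, which equals one when the covariates and surrogates explain all group differences in the outcome.
3. *A sharp law.* In the discrete model of Section 5, for $n\ge2$, small $\varepsilon$ and $d\gtrsim n^2/\varepsilon^2$, the required number of groups is $dB^n/\varepsilon^4$ up to constants depending only on $\alpha$ and $B$ (Theorem 5.1). The required number of clusters is $B^n/\varepsilon^2$ up to a logarithm (Corollary 5.2).

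## 2. Related work in pooling

Hoff (2023) showed that, for a known prior, the Bayes-optimal set with exact distribution-free coverage is conformal, with the posterior predictive density as its score. Tibshirani, Barber & Ramdas (2026) develop the corresponding Neyman–Pearson theory. Lemma 4.4 is a weighted form of these results and is not claimed as new.

Bersson & Hoff (2024) and Shen, Pan & Xia (2026) estimate a normal working prior from the other groups. The latter prove length gains when the borrowed mean is accurate, and oracle length as the size of the target group grows. Yu & Hoff (2018) prove optimality as the number of groups grows, for confidence intervals in a normal hierarchical model. Dunn et al. (2023) and Lee et al. (2023) study coverage for hierarchical data. To our knowledge, neither attainability of the optimal fair size for an arbitrary population nor its sample complexity was known.

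Empirical Bayes rules for small discrete samples are generally not identified (Robbins, 1964). Li & Yang (2026) quantify the resulting loss in recalibration. We show that the distribution-free fairness constraint removes this obstruction. Rabani et al. (2014) and Li et al. (2015) learn mixtures from grouped samples, but they aim at the mixing distribution, which we never need to recover.

Several tools are borrowed. Selecting a conformal set by its size appears in Yang & Kuchibhotla (2025), and our penalty follows Barron (1991). We approximate mixtures by Maurey's sampling argument (Pisier, 1981). Our lower bound uses the second-moment method familiar from spiked models (Banks et al., 2018). A similar fourth-root rate occurs in max-norm matrix completion (Cai & Zhou, 2016).

## 3. Preliminaries

### 3.1. Notations

Let $W=(X,S)\in\mathcal W$ collect the covariates and surrogates, let $Y\in\mathcal Y$ be the primary outcome, and put $V=(W,Y)$. Both spaces are standard Borel. Set size is measured by a probability measure $\mu$ on $\mathcal Y$, such as normalized counting measure or normalized length on a bounded interval. Fix $\alpha\in(0,1)$.

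There are $M\ge2$ independently sampled groups. Group $z$ has $n$ source individuals $V_1,\dots,V_n$ drawn i.i.d. from $P_z$. It also has $m\ge1$ target individuals, whose outcomes are hidden, drawn i.i.d. from $P_z^\omega$, where
$$dP^\omega=\frac{\omega(w)\,dP}{\int\omega\,dP}.$$
The function $\omega$ is known and bounded away from $0$ and $\infty$. It gives the odds of being unlabeled, up to a group-specific constant. Random labeling within groups corresponds to $\omega\equiv1$.

We predict the outcome $Y_{n+1}$ of the first target individual. Write $U$ for the covariates and surrogates of the other target individuals. The observed block of group $z$ is $O_z=(V_1,\dots,V_n,W_{n+1},U)$.

### 3.2. Rules and procedures

A *rule* is a measurable function $\psi(v_1,\dots,v_{n+1},u)\in[0,1]$. It gives the probability of including the candidate outcome $y_{n+1}$. Its expected size on a block is
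$$\operatorname{size}(\psi,O)=\int\psi\big(V_1,\dots,V_n,(W_{n+1},y),U\big)\,\mu(dy).\tag{1}$$
This involves no hidden outcome.

A *procedure* chooses a rule $\hat\psi_z$ for each group as a measurable function of the other blocks $O_{-z}$. Every jointly measurable, possibly randomized prediction set based on all the data has this form, as far as coverage and expected size are concerned.

### 3.3. Fairness and efficiency

A rule is *fair* if its coverage is at least $1-\alpha$ under every $P$. A procedure is fair if its sets $C_z$ satisfy
$$\Pr(Y_{z,n+1}\in C_z)\ge1-\alpha\quad\text{for every }z\text{ and all }P_1,\dots,P_M.$$
We say *exactly fair* when equality always holds.

To measure efficiency, let $P_1,\dots,P_M$ be drawn i.i.d. from an unknown population $G$. Define
$$\operatorname{AvgSize}_G=\frac1M\sum_zE\,\mu(C_z),\qquad s_G(\psi)=E\operatorname{size}(\psi,O_1),$$
$$\operatorname{Opt}(G)=\inf_{\psi\text{ fair}}s_G(\psi),\qquad \operatorname{Opt}_=(G)=\inf_{\psi\text{ exactly fair}}s_G(\psi).$$
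The *marginal coverage* is the coverage averaged over the groups and over $G$. Fairness makes no reference to $G$.

Every fair procedure, even one that knows $G$, satisfies
$$\operatorname{AvgSize}_G\ge\operatorname{Opt}(G).\tag{2}$$
Indeed, averaging $\hat\psi_z$ over $O_{-z}$ under $G$ gives a fair rule with the same expected size. In the same way, $\operatorname{Opt}_=(G)$ bounds every exactly fair procedure.

## 4. Fair pooling across groups

### 4.1. Learning the best fair rule

Let $\Psi$ be a countable family of rules with code lengths $\ell(\psi)$ satisfying $\sum_\psi e^{-\ell(\psi)}\le1$. For group $z$, select
$$\hat\psi_z\in\arg\min_{\psi\in\Psi}\left\{\frac1{M-1}\sum_{z'\ne z}\operatorname{size}(\psi,O_{z'})+\sqrt{\frac{\ell(\psi)}{2(M-1)}}\right\}.\tag{3}$$
Ties are broken in a fixed order.

**Lemma 4.1.** *If every rule in $\Psi$ is fair, or exactly fair, then so is procedure (3). For every $G$,*
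$$\operatorname{AvgSize}_G\le\inf_{\psi\in\Psi}\Big\{s_G(\psi)+\sqrt{\ell(\psi)/M}\Big\}+M^{-1/2}.$$

The class of all fair rules is very large, and it is not limited to conformal rules. Nevertheless, one countable subfamily serves every population.

**Theorem 4.2.** *For every $n,m\ge1$ there is a procedure, not depending on $G$, that is fair for every $M\ge2$ and satisfies*
$$\lim_{M\to\infty}\operatorname{AvgSize}_G=\operatorname{Opt}(G)\quad\text{for every }G.$$

Theorem 4.2 requires no clusters, densities, smoothness or surrogate validity. By (2), no fair use of the other groups or of the unlabeled surrogates has a smaller limit. It also covers groups with $n<1/\alpha-1$, for which the usual conformal quantile is infinite.

The conclusion fails if fairness is relaxed to marginal coverage.

**Proposition 4.3.** *Let $p>n$ be prime, $\mathcal W=\mathcal Y=\mathbb F_p$, $\mu$ uniform, $m=1$ and $\omega\equiv1$. There is a finite family of populations with the following properties.*

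*(a) Each population has a rule with marginal coverage one and size at most $n^2/p$.*

*(b) For every $M$, any procedure with marginal coverage at least $1-\alpha$ throughout the family has size at least $1-\alpha-n/p$ throughout the family.*

Marginal coverage depends on the joint law of $n+1$ outcomes from a group, which the data do not identify. The fair optimum depends only on the law of the observed block.

### 4.2. Soft-clustered conformal prediction

From now on $m=1$. Let $q(v_1,\dots,v_n)\ge0$ be a symmetric measurable function. Given $v_1,\dots,v_{n+1}$, let $q_i$ be the value of $q$ after deleting $v_i$, and let $\omega_i=\omega(w_i)$. Define
$$\psi_q(v_1,\dots,v_{n+1})=\left[\frac{(1-\alpha)\sum_i\omega_i-\sum_{i:\,q_i<q_{n+1}}\omega_i}{\sum_{i:\,q_i=q_{n+1}}\omega_i}\right]_0^1,\tag{4}$$
where the brackets denote truncation to $[0,1]$. This is randomized weighted conformal prediction (Tibshirani et al., 2019) with scores $q_i$. It is unchanged when $q$ is multiplied by a positive constant.

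**Lemma 4.4** (after Hoff, 2023). *The rule $\psi_q$ is exactly fair. Let $\lambda$ be a finite symmetric measure on $\mathcal W^{n+1}$, and put $\Gamma(dv)=\omega(w_{n+1})\lambda(dw)\mu^{n+1}(dy)$. Then $\psi_q$ minimizes $\int\psi\,q(v_1,\dots,v_n)\,d\Gamma$ among exactly fair rules.*

We use mixtures
$$q(v_1,\dots,v_n)=\sum_{k=1}^Ka_k\prod_{i=1}^nf_k(y_i\mid w_i),\tag{5}$$
where each $f_k$ is a conditional density with respect to $\mu$. The clusters are soft, since a group is never assigned to just one of them. They determine the score, while calibration stays within the group. A poor clustering therefore increases size without affecting coverage.

The gain can be large. Suppose there are no covariates, $L$ outcome levels are split into $K_0$ equal parts, and each group is uniform on a randomly chosen part. If $n\ge2$ and $\alpha(n+1)\ge1$, rule (4) with the true mixture excludes every level outside the group's part. Its size is $(1-\alpha)/K_0$. A fair rule chosen without knowing the partition has size at least $1-\alpha-(n+1)^2K_0/L$ on average over partitions, because distinct draws from a random part look uniform.

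### 4.3. Assumptions and implementation

The following assumptions are used only to bound size.

**Assumption 4.5.** Under $G$, we have $P(dw,dy)=Q(dw)f_\theta(y\mid w)\mu(dy)$. Here $\{f_\theta\}$ is a known, jointly measurable family of conditional densities, and the random elements $Q$ and $\theta$ are independent.

The covariate and surrogate laws $Q$ are otherwise unrestricted. They may differ across groups and are never estimated.

**Assumption 4.6.** For a given $\delta\ge0$, there is a known finite set $\mathcal F_\delta$ of conditional densities such that every $f_\theta$ has some $f\in\mathcal F_\delta$ with $\sup_w\int|f_\theta-f|\,d\mu\le\delta$.

Put $D=\log(2M|\mathcal F_\delta|)$. For a bounded, uniformly Lipschitz family with $d$ parameters and $\delta=1/(nM)$, we have $D=O(d\log(nM))$.

> **Algorithm 1: Soft-clustered conformal inference**
>
> **Input:** blocks $O_1,\dots,O_M$, the net $\mathcal F_\delta$, and the level $\alpha$.
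>
> 1. Form the rules (4) for all mixtures (5) with $K\ge1$, $a_k\in\{1,\dots,M\}$ and $f_k\in\mathcal F_\delta$.
> 2. Give each $K$-component mixture the code length $KD$.
> 3. For each group $z$, select a rule by (3).
>
> **Output:** the selected rule applied to $O_z$.

### 4.4. Theoretical properties

Let $q_\theta=\prod_{i\le n}f_\theta(y_i\mid w_i)$. Let $\Gamma$ be the joint law of $(W_1,\dots,W_{n+1})$ and $n+1$ independent outcomes drawn from $\mu$. Define the *effective number of clusters*
$$\Lambda=\left\{\int\big(E_\theta\,q_\theta^2\big)^{1/2}d\Gamma\right\}^2\ \ge1.$$
Its logarithm is a conditional version of the order-two information of Sibson (1969) between a group's outcome model and its $n$ outcomes.

**Theorem 4.7.** *Algorithm 1 is exactly fair for all $P_1,\dots,P_M$. Under Assumptions 4.5 and 4.6,*
$$\operatorname{AvgSize}_G-\operatorname{Opt}_=(G)\le4\left(\frac{\Lambda D}M\right)^{1/4}+n\delta.$$
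*If $\theta$ takes at most $K_0$ values under $G$, the same difference is also at most $3\sqrt{K_0D/M}+n\delta$.*

*Moreover, suppose the support of $\theta$ splits into $R$ measurable parts, with $f_\theta\le Bf^{(j)}$ on part $j$ for some conditional density $f^{(j)}$. Then $\Lambda\le RB^n$.*

The algorithm does not need to know $\Lambda$ or $K_0$. Three cases illustrate the bound.

1. *Overlap alone.* If every group's outcome density is at most $B$ times a common one, then $\Lambda\le B^n$. The groups need not be close to one another.
2. *Few latent factors.* Suppose $\theta$ lies in an unknown subfamily indexed by a bounded subset of $\mathbb R^r$, on which $\log f_\theta$ is uniformly Lipschitz. Taking $B=e^{1/n}$ gives $\Lambda=O(n^r)$.
3. *Explanatory surrogates.* Suppose the law of $Y$ given $(X,S)$ is the same in every group. This is the criterion of Prentice (1989), with group in place of treatment. Then $\Lambda=K_0=1$, however different the groups' surrogate distributions are.

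## 5. The number of groups and clusters required

Both the fourth root and the exponential dependence on $n$ are unavoidable. Let $\mathcal W=\{1,\dots,J\}$, $\mathcal Y=\{1,\dots,L\}$ and $d=JL$. Take $\mu$ uniform, $\omega\equiv1$ and $m=1$. Let $\mathcal G_B$ consist of all populations in which every group has uniform $W$ and satisfies
$$P(Y=y\mid W=w)\le B/L\quad\text{for all }w,y.$$
Taking $J=1$ gives a problem with many outcome levels and no covariates. Taking $B=L$ places no restriction on the outcome laws.

**Theorem 5.1.** *Fix $\alpha\in(0,1)$ and $B>1$. There are constants $c,C>0$, depending only on $\alpha$ and $B$, such that the following holds whenever $L/B$ is an integer, $n\ge2$, $0<\varepsilon\le c$ and $d\ge Cn^2/\varepsilon^2$.*

*(a) If $M\ge CdB^n/\varepsilon^4$, some fair procedure has $\operatorname{AvgSize}_G\le\operatorname{Opt}(G)+\varepsilon$ for all $G\in\mathcal G_B$. Some exactly fair procedure has the same guarantee relative to $\operatorname{Opt}_=(G)$.*

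*(b) If $2\le M\le cdB^n/\varepsilon^4$, every procedure with marginal coverage at least $1-\alpha$ throughout $\mathcal G_B$ satisfies*
$$\operatorname{AvgSize}_G\ge\operatorname{Opt}_=(G)+2\varepsilon\ge\operatorname{Opt}(G)+2\varepsilon$$
*for some $G\in\mathcal G_B$.*

Within this range, Theorem 5.1 has three consequences.

1. *Giving up fairness does not reduce the order of the data requirement.* A procedure that only maintains marginal coverage needs as many groups, up to constants, to reach the fair optimum.
2. *The dependence on the number of cells is linear.* A block has $d^n$ possible labeled configurations, but order $d$ groups suffice at fixed $n$ and $\varepsilon$. For binary outcomes with unrestricted outcome laws, the requirement is of order $J2^n/\varepsilon^4$.
3. *There is a cutoff in group size.* At fixed accuracy, the optimum stops being uniformly attainable at $n=\log_B(M/d)+O(1)$. Larger groups allow a procedure that knows $G$ to exploit distinctions that $M$ groups cannot reveal.

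Algorithm 1 attains the same order, relative to $\operatorname{Opt}_=$, up to a factor $\log(nM)$. The lower bound also determines how many clusters a score of the form (5) needs.

**Corollary 5.2.** *Under the conditions of Theorem 5.1, let $K^*$ be the least $K$ such that every $G\in\mathcal G_B$ admits a mixture (5), with arbitrary weights and components, for which $s_G(\psi_q)\le\operatorname{Opt}_=(G)+\varepsilon$. Then, for some $c'=c'(\alpha,B)>0$,*
$$\frac{c'B^n}{\varepsilon^2\log(n/\varepsilon)}\le K^*\le\left\lceil\frac{B^n}{\varepsilon^2}\right\rceil.$$

At the best attainable accuracy, $B^n/\varepsilon^2$ is of order $\sqrt{MB^n/d}$. In the worst case, the number of clusters should therefore grow roughly as the square root of the number of groups.

## 6. Discussion

With known labeling odds and sufficiently many groups, pooling can reach the best fair size while retaining finite-sample coverage in every group. Clusters serve as an approximation whose error is paid in size. Surrogates help by explaining the group differences that would otherwise have to be learned.

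The results have limits. Unlike Gao et al. (2025), we do not allow an estimated propensity score. Group sizes are equal, sets may be randomized, and coverage is averaged over the group's own sample. Theorem 4.2 is an existence result, and exact minimization in Algorithm 1 can take exponential time. Any heuristic fit of (5) to the other groups remains exactly fair, but we have no size guarantee for such fits and report no experiments. Polynomial-time attainment of Theorem 5.1, and the sharp rate when $d\ll n^2/\varepsilon^2$, remain open.

## References

Banks, J., Moore, C., Vershynin, R., Verzelen, N., and Xu, J. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory*, 64, 2018.

Barron, A. R. Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, 1991.

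Bersson, E. and Hoff, P. D. Optimal conformal prediction for small areas. *Journal of Survey Statistics and Methodology*, 12, 2024.

Cai, T. T. and Zhou, W.-X. Matrix completion via max-norm constrained optimization. *Electronic Journal of Statistics*, 10, 2016.

Ding, T., Angelopoulos, A., Bates, S., Jordan, M., and Tibshirani, R. J. Class-conditional conformal prediction with many classes. *NeurIPS*, 2023.

Dunn, R., Wasserman, L., and Ramdas, A. Distribution-free prediction sets for two-layer hierarchical models. *JASA*, 118, 2023.

Gao, C., Gilbert, P. B., and Han, L. Bridging fairness and efficiency in conformal inference: A surrogate-assisted group-clustered approach. *ICML*, 2025.

Halmos, P. R. The theory of unbiased estimation. *Annals of Mathematical Statistics*, 17, 1946.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

Hoff, P. Bayes-optimal prediction with frequentist coverage control. *Bernoulli*, 29, 2023.

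Lee, Y., Barber, R. F., and Willett, R. Distribution-free inference with hierarchical data. arXiv:2306.06342, 2023.

Li, J., Rabani, Y., Schulman, L. J., and Swamy, C. Learning arbitrary statistical mixtures of discrete distributions. *STOC*, 2015.

Li, X. and Yang, C. Recalibrating many questions with few labels: Minimax rates and identification limits. arXiv:2610.18488, 2026.

Matoušek, J. *Lectures on Discrete Geometry*. Springer, 2002.

Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

Prentice, R. L. Surrogate endpoints in clinical trials: definition and operational criteria. *Statistics in Medicine*, 8, 1989.

Rabani, Y., Schulman, L. J., and Swamy, C. Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*, 2014.

Robbins, H. The empirical Bayes approach to statistical decision problems. *Annals of Mathematical Statistics*, 35, 1964.

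Shen, J., Pan, Z., and Xia, Y. Robust empirical Bayes for subgroup conformal prediction. arXiv:2612.41729, 2026.

Sibson, R. Information radius. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 14, 1969.

Tibshirani, R. J., Barber, R. F., Candès, E. J., and Ramdas, A. Conformal prediction under covariate shift. *NeurIPS*, 2019.

Tibshirani, R. J., Barber, R. F., and Ramdas, A. Conformal prediction through the lens of hypothesis testing: Universality, impossibility, and optimality. arXiv:2608.27310, 2026.

Vovk, V. Conditional validity of inductive conformal predictors. *ACML*, 2012.

Yang, Y. and Kuchibhotla, A. K. Selection and aggregation of conformal prediction sets. *JASA*, 120, 2025.

Yu, C. and Hoff, P. D. Adaptive multigroup confidence intervals with constant coverage. *Biometrika*, 105, 2018.

## A. Proofs

Throughout, $N=M-1\ge M/2$.

### A.1. Proof of Lemma 4.1

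The minimum in (3) exists, because sizes lie in $[0,1]$ and only finitely many code lengths lie below any given bound. The selected rule is independent of group $z$. Conditioning on $O_{-z}$ therefore proves the fairness claim.

Write $\hat s(\psi)$ and $\operatorname{pen}(\psi)$ for the two terms in (3). Hoeffding's inequality gives, for $t\ge0$,
$$\Pr\{s_G(\psi)-\hat s(\psi)-\operatorname{pen}(\psi)>t\}\le e^{-\ell(\psi)}e^{-2Nt^2}.$$
By a union bound, $\Delta=\sup_\psi\{s_G(\psi)-\hat s(\psi)-\operatorname{pen}(\psi)\}_+$ satisfies $E\Delta\le\sqrt{\pi/(8N)}\le M^{-1/2}$. For each fixed $\psi$,
$$s_G(\hat\psi_z)\le\hat s(\psi)+\operatorname{pen}(\psi)+\Delta.$$
Take expectations and use $\operatorname{pen}(\psi)\le\sqrt{\ell(\psi)/M}$. ∎

### A.2. Proof of Theorem 4.2

Work with exclusion probabilities $\phi=1-\psi$. Let $E_{P,\omega}\phi$ be the miscoverage under $P$, and put $A_\omega(\phi)=\sup_PE_{P,\omega}\phi$. Fairness means $A_\omega(\phi)\le\alpha$.

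**A countable family.** For each integer $r\ge1$, choose a finite-valued measurable $\omega_r$ with $|\log(\omega/\omega_r)|\le1/r$. The corresponding target laws differ by a factor of at most $e^{2/r}$. Hence $A_\omega$ and $A_{\omega_r}$ are within a factor $b_r=e^{2m/r}$ of each other.

By the Borel isomorphism theorem, every standard Borel space has a compact metrizable topology generating its Borel sets. Give such a topology to $\mathcal Y$ and to each level set of $\omega_r$, and regard $\mathcal W$ as the disjoint union of these level sets. The domain of a rule is now compact, and $\omega_r$ is continuous. The set of all $P$ is weakly compact, and $P\mapsto E_{P,\omega_r}\phi$ is continuous whenever $\phi$ is.

Let $\mathcal C_r$ be a countable, uniformly dense set of continuous $[0,1]$-valued functions in this topology. Define
$$\Psi=\Big\{1-\phi\,\min\{1,\alpha/A_\omega(\phi)\}:\ \phi\in\textstyle\bigcup_r\mathcal C_r\Big\},$$
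with $\alpha/0=\infty$. Every member is fair, and $\Psi$ does not depend on $G$.

**Approximation.** Fix $G$, a function $\phi$ with $A_\omega(\phi)\le\alpha$, an integer $r$, and $\eta>0$. Let $\Xi$ be the law under $G$ of $(V_1,\dots,V_n,(W_{n+1},y),U)$, with $y\sim\mu$ independent. Then $s_G(1-\phi)=1-\Xi\phi$.

By Lusin's theorem, $\phi$ is continuous on a compact set $F$ with $\Xi(F^c)\le\eta$. The function $\phi1_F$ is upper semicontinuous, so it is the decreasing limit of continuous $[0,1]$-valued functions $\phi_j$. Since $\phi1_F\le\phi$ and $A_{\omega_r}(\phi)\le b_r\alpha$, the continuous functions
$$P\mapsto\max\{E_{P,\omega_r}\phi_j,\ b_r\alpha\}$$
decrease to the constant $b_r\alpha$. Dini's theorem gives $A_{\omega_r}(\phi_j)\le b_r\alpha+\eta$ for some $j$.

Choose $\phi'\in\mathcal C_r$ within uniform distance $\eta$ of this $\phi_j$. Then
$$\Xi\phi'\ge\Xi\phi-2\eta,\qquad A_\omega(\phi')\le b_r(b_r\alpha+2\eta).$$
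Letting $\eta\to0$ and $r\to\infty$ shows that $\inf_{\psi\in\Psi}s_G(\psi)=\operatorname{Opt}(G)$.

Finally, enumerate $\Psi$ and give its $j$th member the code length $j\log2$. Lemma 4.1 yields $\limsup_M\operatorname{AvgSize}_G\le\operatorname{Opt}(G)$. Inequality (2) gives the matching lower bound. ∎

### A.3. Proof of Proposition 4.3

For $b:\mathbb F_p\to\mathbb F_p$, define $G_b$ as follows. Each group draws a uniformly random polynomial $\pi$ of degree less than $n$. Within the group, $W$ is uniform and $Y=\pi(W)+b(W)$.

A rule that knows $b$ can recover $\pi$ by interpolation when $W_1,\dots,W_n$ are distinct. It outputs the correct singleton in that case and all of $\mathcal Y$ otherwise. Its size is at most $\{1+\binom n2\}/p\le n^2/p$.

The values of $\pi$ at any $n$ or fewer distinct points are independent and uniform. Thus the law of the data, and the size of any procedure, do not depend on $b$.

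Now draw $b$ uniformly. Given the data, it is still uniform. Given the data and $b$, the law of a group's polynomial depends on $b$ only through $b(W_1),\dots,b(W_n)$. If $W_{n+1}$ differs from these points, $Y_{n+1}$ is therefore uniform given the data. The marginal coverage averaged over $b$ is at most the size plus $n/p$, which proves (b). ∎

### A.4. Proof of Lemma 4.4

A rule is exactly fair if and only if $\int\omega(w_{n+1})\{\psi-(1-\alpha)\}\,dP^{n+1}=0$ for all $P$. This is equivalent to
$$\sum_\sigma\omega(w_{\sigma(n+1)})\{\psi(v_\sigma)-(1-\alpha)\}=0\quad\text{for all }v,\tag{6}$$
where $\sigma$ ranges over the permutations of $n+1$ items. Sufficiency follows by symmetry. For necessity, take $P=\sum_ip_i\delta_{v_i}$ and read off the coefficient of $p_1\cdots p_{n+1}$ in the resulting identically zero homogeneous polynomial (Halmos, 1946).

Rule (4) assigns inclusion weight to the arrangements of $v$ in increasing order of $q_{\sigma(n+1)}$, until a fraction $1-\alpha$ of the total weight is used. It therefore satisfies (6). Subject to (6), it also minimizes
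$$\sum_\sigma\omega(w_{\sigma(n+1)})\,q_{\sigma(n+1)}\,\psi(v_\sigma)$$
for every $v$. Integrating against the symmetric measure $\lambda\otimes\mu^{n+1}$ completes the proof. ∎

### A.5. Proof of Theorem 4.7

There are $(M|\mathcal F_\delta|)^K$ mixtures with $K$ components, so $\sum e^{-\ell}=\sum_K2^{-K}=1$. Exact fairness follows from Lemmas 4.1 and 4.4.

Under Assumption 4.5, $\Gamma$ has the form in Lemma 4.4 with $\lambda=E[Q^{n+1}/\int\omega\,dQ]$. Moreover, $s_G(\psi)=\int\psi q_G\,d\Gamma$, where $q_G=E_\theta q_\theta$. All norms below are in $L^1(\Gamma)$. For any integrable symmetric $q\ge0$ and any exactly fair $\psi$, Lemma 4.4 gives
$$s_G(\psi_q)-s_G(\psi)\le\int(\psi_q-\psi)(q_G-q)\,d\Gamma\le\|q_G-q\|_1.\tag{7}$$

Draw $\theta_1,\dots,\theta_K$ independently from the law of $\theta$. A pointwise variance bound gives
$$E\Big\|q_G-\frac1K\sum_kq_{\theta_k}\Big\|_1\le\int\sqrt{E_\theta q_\theta^2/K}\,d\Gamma=\sqrt{\Lambda/K}.\tag{8}$$
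Fix a realization satisfying this bound. Replacing each component by a net point changes the mixture by at most $n\delta$, by telescoping the product. Lemma 4.1 and (7) now bound the excess size by
$$\sqrt{\Lambda/K}+\sqrt{KD/M}+M^{-1/2}+n\delta.$$
If $\Lambda D\ge M$, the first claim is trivial. Otherwise take $K=\lceil\sqrt{\Lambda M/D}\rceil\le2\sqrt{\Lambda M/D}$. Since $\Lambda,D\ge1$, the first three terms sum to at most $(2+\sqrt2)(\Lambda D/M)^{1/4}$.

If $\theta$ has at most $K_0$ atoms, with probabilities $g_k$, replace them by net points and use the weights $a_k=\lceil Mg_k\rceil$. After division by $M$, this mixture is within $n\delta+K_0/M$ of $q_G$. The excess size is at most
$$n\delta+K_0/M+\sqrt{K_0D/M}+M^{-1/2}.$$
This proves the second claim when $K_0D\le M$, and the claim is trivial otherwise.

For the last assertion, let $1_j$ indicate part $j$, let $g_j=E1_j$, and put $q^{(j)}=\prod_{i\le n}f^{(j)}(y_i\mid w_i)$. Then $E_\theta q_\theta^2\le B^n\sum_jq^{(j)}E_\theta[q_\theta1_j]$. By Cauchy–Schwarz,
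$$\sqrt\Lambda\le B^{n/2}\sum_j\int\sqrt{q^{(j)}E_\theta[q_\theta1_j]}\,d\Gamma\le B^{n/2}\sum_j\sqrt{g_j}\le\sqrt{RB^n}.\qquad∎$$

### A.6. Proof of Theorem 5.1

Let $\nu$ be uniform on the $d$ cells. A group law has a $\nu$-density $f\le B$. Put $q_G^{(r)}=E\prod_{i\le r}f(v_i)$ and $q_G=q_G^{(n)}$. The size and the marginal coverage of a rule are, respectively,
$$\int\psi\,q_G(v_1,\dots,v_n)\,d\nu^{n+1}\quad\text{and}\quad\int\psi\,q_G^{(n+1)}\,d\nu^{n+1}.\tag{9}$$
Constants below depend only on $\alpha$ and $B$. We take the constant $C$ of the theorem large enough that $d/n^2$ exceeds every fixed constant required.

#### A.6.1. Upper bound

For a tuple $h=(A_1,\dots,A_K)$ of sets of cells, define
$$q_h(v_1,\dots,v_n)=\frac{B^n}K\sum_{k=1}^K\prod_{i=1}^n1\{v_i\in A_k\}$$
when the $v_i$ are distinct, and $q_h=0$ otherwise.

Draw $f_1,\dots,f_K$ from $G$, and put each cell $v$ in $A_k$ independently with probability $f_k(v)/B$. At a tuple of distinct cells, $q_h$ has mean $q_G$ and variance at most $B^nq_G/K$. Tuples with a repeated cell have $q_G$-mass at most $\binom n2B/d$. Since $\int\sqrt{q_G}\,d\nu^n\le1$, some $h$ satisfies
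$$\|q_h-q_G\|_1\le\sqrt{B^n/K}+n^2B/(2d).$$

For each $h$, let $\psi_h$ minimize $\int\psi q_h\,d\nu^{n+1}$ over the fair rules, or over the exactly fair rules. Both classes are compact subsets of a finite-dimensional cube. Inequality (7) holds for either class, by the same argument.

There are $2^{Kd}$ tuples $h$. Give each the code length $Kd$. Lemma 4.1 bounds the excess size by
$$\sqrt{B^n/K}+n^2B/(2d)+2\sqrt{Kd/M}.$$
Take $K=\lceil9B^n/\varepsilon^2\rceil$. Each term is at most $\varepsilon/3$ when $d\ge2Bn^2/\varepsilon$ and $M\ge360\,dB^n/\varepsilon^4$. This proves (a).

#### A.6.2. A family of hard populations

Put $a=L/B$. Draw a random set $A$ of cells by choosing $a$ outcome levels uniformly without replacement, independently for each $w$. Let $g_A=B1_A-1$.

Put $\kappa=\min\{B-1,1/(B-1)\}\le1$. Let $\tau=1$ with probability $\kappa/(1+\kappa)$, and $\tau=-\kappa$ otherwise. Then $E\tau=0$. For both values of $\tau$, the function $1+\tau g_A$ is a density with values in $[0,B]$ and uniform $W$-marginal. Define
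$$t_A^{(r)}(v_1,\dots,v_r)=E_\tau\prod_{i=1}^r\{1+\tau g_A(v_i)\}-1.$$

Draw $A_1,\dots,A_K$ independently in this way. They define a random population $G\in\mathcal G_B$. With probability $1/2$, a group has density $1$. Otherwise it draws $k$ uniformly, draws $\tau$, and has density $1+\tau g_{A_k}$. Thus
$$q_G^{(r)}=1+\frac1{2K}\sum_{k=1}^Kt_{A_k}^{(r)}.\tag{10}$$
Expectations below include the draw of the sets $A_k$.

#### A.6.3. Knowing the population reduces size

We show that, for $K\ge B^n$,
$$E\operatorname{Opt}_=(G)\le1-\alpha-c_1\sqrt{B^n/K}.\tag{11}$$
Let $q_i$ be $q_G$ evaluated after deleting $v_i$, and let $\alpha'=\min\{\alpha,1-\alpha\}$. The rule
$$\psi=1-\alpha-\frac{\alpha'}n\sum_{i=1}^n\operatorname{sign}(q_{n+1}-q_i)$$
takes values in $[0,1]$ and is exactly fair by exchangeability. By (9) and symmetry,
$$s_G(\psi)=1-\alpha-\frac{\alpha'}2\int|q_{n+1}-q_1|\,d\nu^{n+1}.\tag{12}$$

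Call $(v_1,\dots,v_{n+1})$ *good* if its cells are distinct and at most $a/2$ pairs share a value of $w$. By Markov's inequality, the other tuples have $\nu^{n+1}$-mass at most $n^2(1+2B)/d\le1/2$.

Fix a good tuple. Then $q_{n+1}-q_1=T/(2K)$, where $T=\sum_k\Delta_k$ and
$$\Delta_k=\{g_{A_k}(v_1)-g_{A_k}(v_{n+1})\}\,E_\tau\Big[\tau\prod_{i=2}^n\{1+\tau g_{A_k}(v_i)\}\Big].$$
The $\Delta_k$ are i.i.d. Each is a difference of two numbers in $[0,B^n]$, so $|\Delta_k|\le B^n$.

Consider the event that $v_1,\dots,v_n\in A_k$ and $v_{n+1}\notin A_k$. Let $j_i$ count the earlier points with the same $w$ as $v_i$, so that $\sum_ij_i\le a/2$. The event has probability
$$\prod_{i=1}^n\frac{a-j_i}{L-j_i}\cdot\frac{L-a}{L-j_{n+1}}\ge\frac12B^{-n}(1-1/B).$$
On this event, since $n\ge2$,
$$\Delta_k=\frac{B\kappa}{1+\kappa}\Big[B^{n-1}-\{1-\kappa(B-1)\}^{n-1}\Big]\ge\frac\kappa2(1-1/B)B^n.$$
Hence $E\Delta_k^2\ge c_0B^n$, and
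$$ET^2\ge KE\Delta_1^2\ge c_0KB^n\ge c_0B^{2n}.$$
Independence and boundedness give
$$ET^4\le8(ET)^4+24(\operatorname{var}T)^2+32B^{2n}\operatorname{var}T\le C_0(ET^2)^2.$$
By Hölder's inequality,
$$E|T|\ge(ET^2)^{3/2}/(ET^4)^{1/2}\ge\sqrt{c_0KB^n/C_0}.$$
Integrating over good tuples in (12) proves (11).

#### A.6.4. Too few groups do not reveal this gain

Suppose that
$$M\le\frac{(B-1)^2K^2d}{2B^{n+3}}.\tag{13}$$
We show that, for $r\in\{n,n+1\}$ and every function $H(O_{-z},v_1,\dots,v_r)\in[0,1]$,
$$\Big|E\int H\,(q_G^{(r)}-1)\,d\nu^r\Big|\le C_1n/\sqrt d.\tag{14}$$
By (10), it suffices to bound $|E\int H\,t_{A_k}^{(r)}\,d\nu^r|$ for each $k$. Fix $k$, write $A=A_k$, and put $\gamma=1/(K+1)$. We have
$$q_G=\frac{K+1}{2K}\big(1+\gamma t_A^{(n)}\big)+\frac1{2K}\sum_{j\ne k}\big(1+t_{A_j}^{(n)}\big).$$
The other blocks can therefore be simulated from $N$ independent draws with density $1+\gamma t_A^{(n)}$. Keep each draw with probability $(K+1)/(2K)$, and otherwise replace it using the sets $A_j$, $j\ne k$. Then append a uniform target covariate. This randomization is independent of $A$.

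Averaging $H$ over the randomization gives a $[0,1]$-valued function of the $N$ draws and of $v_1,\dots,v_r$. Apply Cauchy–Schwarz under $\nu^{nN}\otimes\nu^r$. With $A'$ an independent copy of $A$,
$$\Big|E\int H\,t_A^{(r)}\,d\nu^r\Big|^2\le E_{A,A'}\Big[\big(1+\gamma^2\langle t_A^{(n)},t_{A'}^{(n)}\rangle\big)^N\langle t_A^{(r)},t_{A'}^{(r)}\rangle\Big].\tag{15}$$

Let $\xi=\int g_Ag_{A'}\,d\nu=B^2|A\cap A'|/d-1$. Cauchy–Schwarz gives $|\xi|\le B-1$. Because $E\tau=0$, the linear term vanishes in
$$\langle t_A^{(r)},t_{A'}^{(r)}\rangle=\sum_{j=2}^r\binom rj(E\tau^j)^2\xi^j.$$
Since $|\tau|\le1$, it follows that
$$|\langle t_A^{(r)},t_{A'}^{(r)}\rangle|\le\min\left\{\frac{B^r\xi^2}{(B-1)^2},\ \frac{r^2\xi^2}2e^{r|\xi|}\right\}.\tag{16}$$

The count $|A\cap A'|$ is a sum of $J$ independent hypergeometric variables, each with $a$ draws, and has mean $d/B^2$. By Hoeffding (1963, Section 6), each centered summand has moment generating function at most $e^{s^2a/8}$. Hence $u=d\xi^2/B^3$ satisfies $\Pr(u\ge x)\le2e^{-2x}$, and
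$$E[ue^u]\le2\int_0^\infty(1+x)e^{-x}\,dx=4.$$

The base of the $N$th power in (15) is an inner product of densities, so it is nonnegative. By (13) and the first bound in (16), that power is at most $e^{u/2}$. Also,
$$r|\xi|\le u/2+r^2B^3/(2d)\le u/2+1.$$
Using the second bound in (16), the right side of (15) is at most
$$\frac{er^2B^3}{2d}E[ue^u]\le\frac{2er^2B^3}d.$$
Since $r\le2n$, this proves (14).

#### A.6.5. Conclusion

Apply (14) twice. For coverage, use $r=n+1$ and $H=\hat\psi_z$. For size, use $r=n$ and $H=\int\hat\psi_z\,\nu(dv_{n+1})$. Both quantities are within $C_1n/\sqrt d$ of the same number, $E\int\hat\psi_z\,d\nu^{n+1}$. Averaging over $z$ and using marginal coverage gives
$$E\operatorname{AvgSize}_G\ge1-\alpha-2C_1n/\sqrt d.\tag{17}$$

Take $K=\lfloor c_1^2B^n/(9\varepsilon^2)\rfloor$. If $\varepsilon\le c_1/5$, then $K\ge B^n$ and $K\ge c_1^2B^n/(18\varepsilon^2)$. The gain in (11) is then at least $3\varepsilon$.

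Condition (13) holds when $M\le cdB^n/\varepsilon^4$ with $c$ small enough. The loss in (17) is at most $\varepsilon$ when $d\ge4C_1^2n^2/\varepsilon^2$. Therefore
$$E\{\operatorname{AvgSize}_G-\operatorname{Opt}_=(G)\}\ge2\varepsilon,$$
and some realization of $G$ proves (b). ∎

### A.7. Proof of Corollary 5.2

The upper bound follows from (7), (8) and $\Lambda\le B^n$.

For the lower bound, suppose $K$ components suffice. Take $M=\lfloor cdB^n/\varepsilon^4\rfloor$. We may take the constant $C$ in Theorem 5.1 large enough that $M\ge4$. Put $x=Kd/N$. If $x>1$, the conclusion is immediate, so assume $x\le1$.

After absorbing the weights, every mixture (5) has the form $q=\sum_{k\le K}\prod_{i\le n}u_k(v_i)$, with $Kd$ real parameters. The value of $\psi_q$ at a tuple is determined by the signs of the $n$ polynomials $q_i-q_{n+1}$, each of degree at most $n$.

In each of the $N$ other groups, attach an independent outcome drawn from $\mu$ to the target individual. Evaluating $\psi_q$ on the completed block gives an unbiased estimate of $s_G(\psi_q)$. Select the rule with the smallest average estimate. This is an exactly fair procedure.

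For $s\ge k\ge2$, any $s$ polynomials of degree at most $n$ in $k$ variables have at most $(50ns/k)^k$ sign patterns, with zeros included (Matoušek, 2002, Theorem 6.2.1). Our rules thus produce at most $(50n^2/x)^{Kd}$ vectors of values on the $N$ completed blocks. Symmetrization and the maximal inequality for a finite class give, for every $G\in\mathcal G_B$,
$$\operatorname{AvgSize}_G\le\operatorname{Opt}_=(G)+\varepsilon+2\sqrt{2x\log(50n^2/x)}.$$
By Theorem 5.1(b), the last term is at least $\varepsilon$. The function $x\log(50n^2/x)$ is increasing on $(0,1]$, so $x\ge c''\varepsilon^2/\log(n/\varepsilon)$ for some constant $c''>0$. Substituting $K=xN/d$ proves the claim. ∎
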